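# Irreducible Controlled Markov Set-Chains Need Not Have Periodic Average-Optimal Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

For a finite controlled Markov set-chain whose transition matrices are all primitive, Song, Hosaka and Kurano obtained from two optimality equations a policy that is average-optimal among stationary policies. We examine whether the restriction to stationary policies can be removed. All policies considered are deterministic and Markov.

We construct a model with 540 states, rational data and primitive matrices, in which one policy maximizes both endpoints of the average reward interval, while every eventually periodic policy is strictly dominated by a periodic one. So even the class of periodic policies has no optimal element.

If all sufficiently long products of transition matrices are positive, the policy given by the two equations is shown to be average-optimal among all policies. A numerical example shows that primitivity together with uniform scrambling does not suffice for this.

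**Keywords:** Controlled Markov set-chains, average reward criterion, periodic policies, Sturmian words.

## 1 Introduction and notations

In a controlled Markov set-chain, introduced by Kurano et al. [13], the transition probabilities vary in given intervals from one time to the next. A policy therefore has an interval of values, and policies are compared by both endpoints.

The average criterion was treated by Hosaka and Kurano [12] under a uniform scrambling condition, and by Song, Hosaka and Kurano [16] under an irreducibility condition. Both papers compare stationary policies only, and [16] presents this as a simplification. Periodic policies were studied in [11] under a contraction condition.

Other results suggest that the simplification is harmless. Each endpoint alone is maximized by a stationary policy (cf. [7,17]). Under discounting, stationary policies also suffice for maximizing one endpoint first and the other second [6]; see [1,15] for further work on the two endpoints. The recent examples of Benyamine et al. [3], in which robust policies must be nonstationary, use uncertainty that couples different states. Intervals do not create such coupling.

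We show that, under the assumption of [16], it can happen that *no* stationary or periodic policy is average-optimal (Theorem 4.1). This occurs although the state is observed, the data are rational and the two endpoints can be maximized simultaneously. If powers of one matrix are replaced in that assumption by arbitrary products, the theorem of [16] does extend to all policies (Theorem 2.1).

Our optimal policy is driven by a Sturmian word. Such words appear as optimal open-loop controls in Hajek [9] and in Bousch and Mairesse [4], where irrational slopes come from real parameters. Aperiodicity in the state variable of an infinite model was found in [8]. In Section 3 we borrow an interpolation formula from [9], a telescoping argument going back to Hecke [10], and the ordering of orbits in a half circle from [5]. The parity argument of that section and the construction of Section 4 are, to our knowledge, new.

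We follow the notations of [16], except that time starts at 0. Let $S$ and $A$ be finite sets of states and actions. For each $(i,a)$ we are given a reward $r(i,a)$ and the nonempty set $\mathbf q(i,a)$ of probability row vectors $q$ with
$$\underline q(\cdot|i,a)\le q\le\overline q(\cdot|i,a).$$
Rewards may be negative, since adding a constant changes no comparison.

Let $F$ be the set of maps $S\to A$. For $f\in F$, the vector $r(f)$ has entries $r(i,f(i))$, and $\mathcal Q(f)$ consists of the matrices whose $i$th row lies in $\mathbf q(i,f(i))$. Put $e=(1,\dots,1)'$ and, componentwise,
$$\underline L(f)z=r(f)+\min_{Q\in\mathcal Q(f)}Qz,\qquad \overline L(f)z=r(f)+\max_{Q\in\mathcal Q(f)}Qz .$$

Let $\Pi$ be the class of all policies $\pi=(f_0,f_1,\dots)$ with $f_t\in F$. A policy is stationary, periodic or eventually periodic if this sequence is constant, periodic or eventually periodic. The least and the greatest expected total rewards over the $T$-horizon are
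$$\underline v_T(\pi)=\underline L(f_0)\cdots\underline L(f_{T-1})0,\qquad \overline v_T(\pi)=\overline L(f_0)\cdots\overline L(f_{T-1})0 .$$
We set $v(\pi)=[\underline v(\pi),\overline v(\pi)]$, where
$$\underline v(\pi)=\liminf_{T\to\infty}\frac{\underline v_T(\pi)}T,\qquad \overline v(\pi)=\liminf_{T\to\infty}\frac{\overline v_T(\pi)}T. \tag{1.1}$$
Taking the lower limit of the intervals as sets, as in [16], replaces the first $\liminf$ by $\limsup$. Our proofs hold for either convention.

We write $v(\pi')\ge v(\pi)$ if both endpoints satisfy this inequality, and $v(\pi')>v(\pi)$ if in addition $v(\pi')\ne v(\pi)$.

**Definition** Let $\Pi'\subset\Pi$. We call $\pi\in\Pi'$ *average-optimal in $\Pi'$* if no $\pi'\in\Pi'$ has $v(\pi')>v(\pi)$.

Section 2 contains the assumptions and the positive result. Section 3 gives a rational system of inequalities with a bounded solution but no periodic one. In Section 4 this system is built into a controlled Markov set-chain.

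## 2 Assumptions and preliminary lemmas

The first assumption below is the one called irreducibility in [16].

**Assumption A** Every $Q\in\bigcup_f\mathcal Q(f)$ is primitive, that is, some power of $Q$ has only positive entries.

**Assumption B** For some $\nu\ge1$, every product of $\nu$ matrices from $\bigcup_f\mathcal Q(f)$ has only positive entries.

Assumption B implies Assumption A. It holds, for example, if all lower bounds are positive.

**Lemma 2.1** ([16], Section 4) Under Assumption A, the equations
$$\underline v^*+\underline h_i=\max_{a\in A}\Big(r(i,a)+\min_{q\in\mathbf q(i,a)}q\underline h\Big)\qquad(i\in S),\tag{2.1}$$
$$\overline v^*+\overline h_i=\max_{a\in A_i}\Big(r(i,a)+\max_{q\in\mathbf q(i,a)}q\overline h\Big)\qquad(i\in S)\tag{2.2}$$
have solutions, where $A_i$ is the set of maximizers in (2.1). A stationary policy $f^*$ that selects maximizers in (2.2) has $v(f^*)=[\underline v^*e,\overline v^*e]$ and is average-optimal among stationary policies.

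The next lemma holds because the operators are monotone and commute with the addition of constants.

**Lemma 2.2** Let $\{z_t\}$ be a bounded sequence of vectors and let $\eta_t$ be real numbers. If $z_t+\eta_te\le\underline L(f_t)z_{t+1}$ for all $t$, then
$$\underline v_T(\pi)\ge\Big(\sum_{t<T}\eta_t+O(1)\Big)e .$$
The same holds for $\overline L$ and $\overline v_T$, and with both inequalities reversed.

We call a pair (state, time) a *point*. If $\pi$ has period $p$, times may be taken modulo $p$. The choice of rows is then an ordinary finite Markov decision process on the points, with the vertices of $\mathbf q(i,f_t(i))$ as actions. We say that $\pi$ is *communicating* if every point can be reached from every other with positive probability by a suitable choice of rows. The standard theory gives the following.

**Lemma 2.3** ([2]; [14], Chapters 8 and 9) Let $\pi$ have period $p$ and be communicating. There are numbers $\underline\eta,\overline\eta$ and sequences $z_t,z'_t$ of period $p$ such that
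$$\underline\eta e+z_t=\underline L(f_t)z_{t+1},\qquad \overline\eta e+z'_t=\overline L(f_t)z'_{t+1}.$$
Consequently $\pi$, and every policy that agrees with it from some time on, has the value $[\underline\eta e,\overline\eta e]$. If maximizing rows are chosen in the second equation, every recurrent class of the resulting chain on the points has mean reward $\overline\eta$.

**Theorem 2.1** Under Assumption B, the policy $f^*$ is average-optimal in $\Pi$.

*Proof.* Let $\pi\in\Pi$. Call $t$ bad if $f_t(i)\notin A_i$ for some $i$, and let $b_T$ count the bad times $t<T$. Choose $Q_t\in\mathcal Q(f_t)$ minimizing $Q\underline h$, and put
$$d_t=\underline v^*e+\underline h-r(f_t)-Q_t\underline h\ge0 .$$
As $F$ is finite, there is $\varepsilon_0>0$ such that some entry of $d_t$ is at least $\varepsilon_0$ at every bad time. By Assumption B and compactness, there is $\varepsilon_1>0$ bounding below all entries of $Q_0\cdots Q_{t-1}$ for $t\ge\nu$. Telescoping gives
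$$\underline v_T(\pi)\le\sum_{t<T}Q_0\cdots Q_{t-1}r(f_t)\le\big(T\underline v^*-\varepsilon_0\varepsilon_1b_T+O(1)\big)e .$$
At times that are not bad, $\overline L(f_t)\overline h\le\overline v^*e+\overline h$. So Lemma 2.2 gives
$$\overline v_T(\pi)\le\big(T\overline v^*+O(1+b_T)\big)e .$$
If $v(\pi)\ge v(f^*)$, the first bound forces $\underline v(\pi)=\underline v^*e$ and $\liminf b_T/T=0$. The second then forces $\overline v(\pi)=\overline v^*e$. ∎

## 3 Inequalities without periodic solutions

Let $s=(s_0,s_1,\dots)$ be a word with letters in $\{0,1\}$, and put $\lambda_n=1/(3+2s_n)$. We impose the following inequalities on vectors
$$\zeta_n=(\alpha_n,\beta_n,\alpha'_n,\beta'_n,\gamma^+_n,\xi^+_n,\gamma^-_n,\xi^-_n),\qquad n\ge0 .$$
The first six are
$$\begin{aligned}
\alpha_n&\le\alpha_{n+1},&\alpha'_n&\le\alpha'_{n+1},\\
\alpha_n&\le\tfrac12(\alpha_{n+1}+\beta_{n+1}),&\alpha'_n&\le\tfrac12(\alpha'_{n+1}+\beta'_{n+1}),\\
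\beta_n&\le\tfrac12s_n+\tfrac12(\beta_{n+1}+\alpha'_{n+1}),\quad&\beta'_n&\le\tfrac14-\tfrac12s_n+\tfrac12(\beta'_{n+1}+\alpha_{n+1}).
\end{aligned}\tag{3.1}$$
The other four are, for both signs $\sigma$,
$$\begin{aligned}
\gamma^\sigma_n&\le-\sigma(\tfrac12+\tfrac14s_n)+\tfrac12\gamma^\sigma_{n+1}+\tfrac12\xi^\sigma_{n+1},\\
\xi^\sigma_n&\le\sigma(\tfrac12-\tfrac14s_n)+(\tfrac12-\lambda_n)\gamma^\sigma_{n+1}+(\tfrac12+\lambda_n)\xi^\sigma_{n+1}.
\end{aligned}\tag{3.2}$$
A *solution* is a sequence $(s_n,\zeta_n)$ satisfying (3.1) and (3.2). Adding one constant to all components of all $\zeta_n$ preserves solutions.

With the empty product equal to 1, define
$$y_n=\sum_{k\ge0}2^{-k-1}s_{n+k},\qquad u_n=\sum_{k\ge0}\lambda_n\cdots\lambda_{n+k-1},\qquad D_n=\frac12\sum_{j<n}\Big(1+\frac{s_j}2-u_{j+1}\Big).$$
Since $u_n=1+\lambda_nu_{n+1}$, the sequences
$$\gamma^\sigma_n=\sigma D_n,\qquad \xi^\sigma_n=\sigma(D_n+u_n)\tag{3.3}$$
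satisfy (3.2) with equality.

**Lemma 3.1** For some $\rho\in(0,1)$ there is a solution with $s_n=\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor$ and $\zeta_n\in[0,4]^8$.

*Proof.* Let $\psi$ be the piecewise linear interpolation of $j\mapsto(3/5)^j$, $j=0,1,\dots$. The function $\Psi(\rho)=\sum_{k\ge0}3^{-k}\psi(k\rho)$ is continuous, with $\Psi(0)=3/2$ and $\Psi(1)=5/4$. So we can choose $\rho\in(0,1)$ with $\Psi(\rho)=1+\rho/2$.

Writing $\{\cdot\}$ for the fractional part, we have
$$m_{n,k}:=s_n+\dots+s_{n+k-1}=k\rho+\{n\rho\}-\{(n+k)\rho\},$$
and this integer is $\lfloor k\rho\rfloor$ or $\lfloor k\rho\rfloor+1$. Put $\mu=\sum_{k\ge1}2^{-k-1}\lfloor k\rho\rfloor$. Since $y_n=\sum_{k\ge1}2^{-k-1}m_{n,k}$, we get $\mu\le y_n\le\mu+\frac12$. Hence
$$\alpha_n=\mu,\qquad\beta_n=y_n,\qquad\alpha'_n=0,\qquad\beta'_n=\mu+\tfrac12-y_n$$
satisfy (3.1) and lie in $[0,1]$.

Let $\tau_k$ be the slope of $\psi$ on $[\lfloor k\rho\rfloor,\lfloor k\rho\rfloor+1]$, so that $|\tau_k|\le2/5$. Then
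$$u_n=\sum_{k\ge0}3^{-k}\psi(m_{n,k})=\Psi(\rho)+\sum_{k\ge1}3^{-k}\tau_k\big(\{n\rho\}-\{(n+k)\rho\}\big).$$
Summed over consecutive $n$, the last bracket telescopes to at most $k$ in absolute value. The partial sums of $u_{j+1}-\Psi(\rho)$ are therefore bounded by $\frac25\sum k3^{-k}=\frac3{10}$. Those of $(s_j-\rho)/2$ are bounded by $\frac12$. Thus $|D_n|\le\frac25$. As $0<u_n\le\frac32$, the sequences (3.3) lie in $[-2,2]$. It remains to add 2 to every component. ∎

**Lemma 3.2** Suppose that a solution is periodic. Let $k$ be the least period of $s$, and let one such period contain $k_0$ zeros and $k_1$ ones. Then

(i) $\gcd(k_0,k_1)=1$;

(ii) $u_0+\dots+u_{k-1}=k+k_1/2$.

*Proof.* (i) We may assume $k\ge2$. The periodic nondecreasing sequences $\alpha_n,\alpha'_n$ are constants $\alpha,\alpha'$. Iterating the last line of (3.1) and using the middle line, we get
$$\alpha\le\beta_n\le y_n+\alpha',\qquad \alpha'\le\beta'_n\le\tfrac12-y_n+\alpha .$$
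So all $y_n$ lie in an interval of length $\frac12$. The numbers $y_0,\dots,y_{k-1}$ are distinct multiples of $1/(2^k-1)$. This denominator is odd, so any two of them differ by less than $\frac12$.

The $k_0$ numbers with $s_n=0$ lie below $\frac12$, and the other $k_1$ lie above it. The map $y_n\mapsto y_{n+1}=2y_n-s_n$ is increasing on each group. If $y$ is in the lower group and $y'$ in the upper one, then $2y'-1<2y$. Hence the map adds $k_1$ modulo $k$ to the rank of each number. It is a single cycle, so $\gcd(k_1,k)=1$.

(ii) Subtracting the equalities for (3.3) from (3.2) shows that
$$\max\{\gamma^\sigma_n-\sigma D_n,\ \xi^\sigma_n-\sigma(D_n+u_n)\}$$
is nondecreasing in $n$. Also $D_{n+k}=D_n+D_k$. If $D_k\ne0$ and $\sigma$ is its sign, this maximum tends to $-\infty$, which is impossible. So $D_k=0$, which is (ii). ∎

**Theorem 3.1** The system (3.1), (3.2) has a solution with $\zeta_n\in[0,4]^8$, but it has no periodic solution.

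*Proof.* The first claim is Lemma 3.1. Suppose that a periodic solution exists, and put $J=3^{k_0}5^{k_1}$. By periodicity,
$$(J-1)u_n=\sum_{j=0}^{k-1}J\lambda_n\cdots\lambda_{n+j-1},$$
which is a sum of $k$ odd integers. By Lemma 3.2(ii), the integer $\frac{J-1}2(2k+k_1)$ is then a sum of $k^2$ odd integers. Since $J\equiv(-1)^{k_0}\pmod4$, the number $(J-1)/2$ has the parity of $k_0$. Therefore
$$k_0k_1\equiv k^2\equiv k_0+k_1\pmod2 .$$
This makes both $k_0$ and $k_1$ even, contrary to Lemma 3.2(i). ∎

In particular $\rho$ is irrational, for otherwise the solution built in Lemma 3.1 would be periodic.

We now put the system in a uniform shape. Index the components of $\zeta_n$ by $X=\{1,\dots,8\}$. Writing each of the ten inequalities once for each letter gives a set $G$ of 20 *rules*. In every rule the coefficients on the right form a probability vector, with weight at least $\frac12$ on the component that appears on the left. So the rule $g\in G$ can be written as
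$$\zeta_n(x_g)\le\tfrac15\zeta_{n+1}(x_g)+\tfrac45\big(c_g+p_g\zeta_{n+1}\big)\qquad\text{whenever }s_n=a_g .\tag{3.4}$$
Here $x_g\in X$, $a_g\in\{0,1\}$, the number $c_g$ is rational with $|c_g|<1$, and $p_g$ is a rational probability vector on $X$.

## 4 Average-optimal policies

The states of our model are placed on a ring. The difference between position and time serves as a memory that a nonstationary policy can read. To maximize the right endpoint, the controller will have to open, every four steps, the gates of all rules with one letter. To maximize the left endpoint as well, these letters will have to come from a solution of (3.4).

**States.** There are 54 *types* $y$, each with a layer $\ell(y)$.

| Layer | Types |
|---|---|
| 0 | the node $N$ |
| 1 | a relay $\hat y$ for each of the 24 types $y$ of layer 2, and two selectors $W_0,W_1$ |
| 2 | a gate $g$ for each $g\in G$, the types $U,I,E$, and the corrector $C$ |
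| 3 | $P_-,P_0,P_+$ |

Let $S=\{(y,j)\mid j\in\mathbb Z_{40},\ j\equiv\ell(y)\pmod4\}$, so that $|S|=540$. The *phase* of the state $(y,j)$ at time $t$ is $j-t\in\mathbb Z_{40}$. In a transition from $(y,j)$, the symbol $y'[b]$ denotes the state $(y',j+1+b)$. Such a transition adds $b$ to the phase.

**Transitions.** The following types have no choice.

- The relay $\hat y$ moves to $y[0]$.
- The selector $W_a$ moves uniformly to the ten gates $g[0]$ with $a_g=a$.
- Each of $U,I,E$ moves uniformly to $P_-[0],P_0[0],P_+[0]$.
- Each type of layer 3 moves to $N[0]$.

The other types have the actions in the next table. Each action allows every probability vector $q$ that satisfies the listed upper bounds and vanishes elsewhere.

| Type | Action | Upper bounds on $q$ |
|---|---|---|
| $C$ | keep | $1$ on $P_0[0]$ |
| $C$ | back | $1$ on $U[-1]$; $\theta/60$ on $I[-1]$ |
| $g$ | rest | $1$ on $P_0[0]$ |
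| $g$ | divert | $1$ on $P_0[-4]$ |
| $g$ | loop | $1$ on each of $P_-[0],P_+[0]$ |
| $g$ | send | $p_g(x)$ on $P_-[4x]$ and $1/8$ on $P_+[4x]$, for $x\in X$ |
| $N$ | passive$(b)$ | $1$ on $U[b]$; $1/40$ on $\hat I[4k]$, for $0\le k\le9$ |
| $N$ | active$(x)$ | $1/16$ on $\hat I[4x'-4x]$, for $x'\in X$; $1$ on $\hat g[-4x]$, for $x_g=x$; $1$ on each of $W_0[-4x]$, $W_1[-4x]$, $\hat E[-4x]$, $\hat E[-4x-4]$, $E[1]$ |

Here $\theta=610/77$, $x\in X$, and $b\in\mathbb Z_{40}$ satisfies $b\equiv1\pmod4$. The last three targets of an active node are its *exits*. A gate is *open* if it loops or sends.

At a corrector or a gate the transition row is $q$. At a node it is $\frac15\omega+\frac45q$, where $\omega$ is uniform on 27 states: the 26 states $y[0]$ of layer 1, and $C[1]$. All these sets of rows are given by rational intervals. By repeating actions we obtain a common set $A$ of 18 actions.

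**Rewards.** Outside the nodes, rewards depend only on the type:
$$r(P_\pm)=\pm5,\quad r(I)=60,\quad r(E)=-40,\quad r(\hat g)=5+c_g,\quad r(W_a)=10,$$
and $r=0$ for the remaining types. Define $w(N)=0$, $w(\hat I)=60$, $w(\hat E)=-40$, and $w=r$ for all other types. A passive node has reward $-\frac15\omega w$, and an active node has reward $\frac{22}{27}-\frac15\omega w$. Note that exactly 22 of the 27 targets of $\omega$ lead to a gate.

**Lemma 4.1** The model satisfies Assumption A, and every periodic policy is communicating.

*Proof.* Whatever the actions and rows, every state leads to a node within four steps. From $(N,j)$, the term $\omega$ and the fixed transitions lead to all states at positions $j+1,j+2,j+3,j+4$, in $1,2,3,4$ steps respectively. So every $Q\in\mathcal Q(f)$ is irreducible. There are paths of lengths 1 and 2 from $(N,j)$ to $(C,j+2)$, so $Q$ is primitive.

Now fix a periodic policy. From any node, each of the ten nodes can be reached in four steps through $\hat I$ or $\hat E$. Some node can be reached in three steps through $U[b]$ or $E[1]$. Hence every node, and then every state, can be reached at every sufficiently late time. ∎

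Let $\chi$ be the indicator of the gates, their relays and the selectors. Put $\overline w(N)=0$ and
$$\overline w(y)=w(y)+5\chi(y)-(4-\ell(y))\theta\qquad(y\ne N).$$
Call an action and a transition row $\tilde q$ at state $i$ *tight* if $r+\tilde q\,\overline w=\theta+\overline w(i)$.

**Lemma 4.2** For every $f\in F$,
$$\underline L(f)w\le w,\qquad \overline L(f)\overline w\le\theta e+\overline w .\tag{4.1}$$
The fixed transitions are tight. The other tight pairs are exactly the following:

- keep, and back with mass $\theta/60$ on $I[-1]$;
- loop and send, with all mass on states of type $P_+$;
- active$(x)$, with $q$ giving $1/16$ to each of its eight targets of type $\hat I$ and the rest to the selectors.

*Proof.* The first inequality is an equality, except at open gates and active nodes. There the left side minus the right side is $-5$ and $\frac{22}{27}-32$, respectively.

For the second, substitution gives equality at the fixed transitions. At a corrector, both actions have maximum $-\theta=\theta+\overline w(C)$. At a gate, the maximum is $5-\theta=\theta+\overline w(g)$ if the gate is open, and $-\theta$ otherwise. At a node,
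$$r+\big(\tfrac15\omega+\tfrac45q\big)\overline w=\tfrac{22}{27}\mathbf 1_{\rm active}+\tfrac{22}{27}+\tfrac{\theta}{135}-3\theta+\tfrac45\,q(\overline w+3\theta e).$$
The function $\overline w+3\theta e$ equals 60 on $\hat I$, 15 on the selectors and $\theta$ on $U$. It is less than 11 on $\hat g$ and negative on the exits. So the maximum of $q(\overline w+3\theta e)$ is $15+\frac34\theta<21$ for a passive action. For an active action it is $\frac{75}2$, attained exactly as stated. Finally, $\frac{44}{27}+\frac\theta{135}-3\theta+30=\theta$ by the choice of $\theta$. ∎

We also need the *low rows*. These put all mass on $U[-1]$ for back, and on states of type $P_-$ for loop and send. All other actions outside the nodes have only one row.

Fix a policy, and let $z$ be a function on the points that satisfies $z_t=\underline L(f_t)z_{t+1}$ outside the nodes. Following the low rows from such a point up to the next node gives
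$$z\le w-5\Pr(\text{an open gate is met})+\mathbb E\,z(\text{next node}),\tag{4.2}$$
with equality if the low rows attain the minima. At $U,I,E$ and their relays the next node is unique, and $z=w+z(\text{next node})$. At a node, the corresponding component of $\underline L(f_t)z_{t+1}$ is
$$\tfrac{22}{27}\mathbf 1_{\rm active}+\tfrac15\omega(z_{t+1}-w)+\tfrac45\min_q qz_{t+1}.\tag{4.3}$$
If the node is active and all gates reached through $\omega$ are open, the first term of (4.3) cancels the contribution of the term $-5\Pr(\cdot)$ in (4.2).

**Lemma 4.3** No periodic policy has the value $[0,\theta e]$.

*Proof.* Suppose that $\pi$ does. Take times modulo a period divisible by 40, so that phases are well defined. By Lemmas 2.3 and 4.1 there is $z$ with $z_t=\underline L(f_t)z_{t+1}$ at all points. Normalize it so that its maximum over the nodes is 0. Then $z\le w$ by (4.2).

Lemma 2.3 also gives a choice of rows and a recurrent class $\Omega$ of points with mean reward $\theta$. Averaging $r+\tilde q\,\overline w\le\theta+\overline w$ over its stationary distribution shows that all actions and rows on $\Omega$ are tight. In particular, its nodes are active and its gates are open. From a point of $\Omega$ that is not a node, every next node possible under the low rows is also possible under the tight rows, and so belongs to $\Omega$.

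*Step 1: $z\ge-60$ at every node.* By (4.3), an active node has $z\le\frac{22}{27}-32$. So a node with $z=0$ uses some passive$(b)$. Putting all mass of $q$ on $U[b]$ in (4.3) shows that $z=0$ at both $U[b]$ and $\hat U[0]$. Thus there are nodes with $z=0$ three and four steps later, and hence at every time.

At such a node, move mass $1/40$ from $U[b]$ to $\hat I[4k]$. Then (4.3) gives $z\ge0$ at $\hat I[4k]$, so $z\ge-60$ at the node that follows it. Every node arises in this way.

*Step 2: no exit of a node in $\Omega$ leads to a node in $\Omega$.* Let $M$ be the maximum of $z$ over the nodes in $\Omega$. Let $o$ be one of these nodes, and let $o'$ be the node following one of its exits. By (4.2) and (4.3),
$$z(o)\le\tfrac15M+\tfrac45\big(z(o')-40\big).$$
Choosing $z(o)=M$ and using $z(o')\le0$, we get $M\le-40$. If $o'\in\Omega$ for some $o$ and some exit, then $z(o)\le M-32\le-72$, contrary to Step 1.

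*Step 3: the actions on $\Omega$.* Let $\Phi$ be the set of phases of the nodes in $\Omega$. A node of phase $\phi$ exists at time $t$ exactly when $t\equiv-\phi\pmod4$. The path through $\hat U[0]$ keeps the phase and takes four steps. So $\Omega$ contains every node whose phase is in $\Phi$.

Let a node in $\Omega$ of phase $\phi$ use active$(x)$, and put $\kappa=\phi-4x$. Tightness and Step 2 give
$$\kappa+4X\subset\Phi,\qquad \kappa,\ \kappa-4,\ \phi+1\notin\Phi .$$
Thus $\Phi$ contains no two consecutive phases, and
$$\Phi\cap(\phi+4\mathbb Z_{40})=\kappa+4X .\tag{4.4}$$
The set $\kappa+4X$ determines $\kappa$. Fix one such $\kappa$. It follows that, for each $x\in X$, every node of phase $\kappa+4x$ uses active$(x)$.

Consider the points reached through $\omega$ from a node of phase $\phi=\kappa+4x$. Since $\phi\pm1\notin\Phi$, the corrector of phase $\phi$ uses keep and the corrector of phase $\phi+1$ uses back. The gates of phase $\phi$ loop, since sending would give $\phi+4X\subset\Phi$, contrary to (4.4). So every branch of $\omega$ returns to the node of phase $\phi$ after exactly four steps. On the other hand, every gate of phase $\kappa$ in $\Omega$ sends, since looping would give $\kappa\in\Phi$.

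*Step 4: a periodic solution.* Let $t_n=t_0+4n$, where $t_0\equiv-\kappa\pmod4$. Let $\zeta_n(x)$ be the value of $z$ at the node of phase $\kappa+4x$ at time $t_n$. By tightness, $\Omega$ contains a selector $W_a$ of phase $\kappa$ at time $t_n+1$. Let $s_n$ be the least such $a$. Then all gates of phase $\kappa$ with $a_g=s_n$ send at time $t_n+2$.

For such a gate $g$, apply (4.3) at the node of phase $\kappa+4x_g$, with all mass of $q$ on $\hat g[-4x_g]$. By (4.2) and Step 3,
$$\zeta_n(x_g)\le\tfrac15\zeta_{n+1}(x_g)+\tfrac45\big((5+c_g)-5+p_g\zeta_{n+1}\big).$$
This is (3.4). The sequence $(s_n,\zeta_n)$ is periodic, which contradicts Theorem 3.1. ∎

For the converse we allow a third letter $*$, to which no rule applies. Let $\Delta=\{-4,-3,-2,-1\}\subset\mathbb Z_{40}$. With a word $s$ over $\{0,1,*\}$ we associate the following policy $\pi_s$.

- A node of phase $4x$, $x\in X$, uses active$(x)$. A node of any other phase $\phi$ uses passive$(b)$, with the unique $b$ such that $\phi+b\in\Delta$.
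- A corrector uses back in phase 0 and in the phases $4x+1$, $x\in X$. Otherwise it uses keep.
- A gate loops in the phases $4x$, $x\in X$. A gate $g$ of phase 0 at time $4n+2$ sends if $a_g=s_n$ and diverts otherwise. All other gates rest.

If $s$ is periodic, so is $\pi_s$.

**Lemma 4.4** Let $s$ be a word over $\{0,1,*\}$.

(i) Suppose that vectors $\zeta_n\in[0,4]^8$ satisfy (3.4) after $\varepsilon_n\ge0$ is added to its right side. Then
$$\underline v_T(\pi_s)\ge-\Big(\sum_{4n<T}\varepsilon_n+O(1)\Big)e .$$

(ii) Let $b_T$ be the number of $n$ with $4n<T$ and $s_n=*$. For an absolute constant $c$,
$$\overline v_T(\pi_s)\ge\big(T\theta-c(1+b_T)\big)e .$$

*Proof.* (i) At the nodes define
$$z=\begin{cases}0&\text{in the phases of }\Delta,\\ \zeta_n(x)-60&\text{in phase }4x\text{ at time }4n\quad(x\in X),\\ -15&\text{in all other phases.}\end{cases}$$
Extend $z$ to the other points by $z_t=\underline L(f_t)z_{t+1}$, a recursion that ends at nodes within four steps.

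The low rows attain the minima. This is clear for back and loop. For send, the targets of type $P_-$ have $z\le-61$ and those of type $P_+$ have $z\ge-55$. So (4.2) is an equality, and $z\ge w-65$ everywhere.

At a passive node, $z=0$ on $U[b]$ and $z\ge0$ on $\hat I$. Hence (4.3) is at least $-13$, which exceeds $-15$. If the phase is in $\Delta$, every branch of $\omega$ returns to $\Delta$ without meeting an open gate, so (4.3) equals 0.

At the node of phase $4x$ at time $4n$, the value of (4.3) is
$$\tfrac15\zeta_{n+1}(x)+\tfrac45\min_q q(z+60e)-60 .$$
A target $\hat g$ with $a_g=s_n$ has $z+60=c_g+p_g\zeta_{n+1}$. Every other target has $z\ge-55$:

- a relay of a diverting gate has $z=5+c_g$;
- a selector has $z\ge10-65$;
- a target of type $\hat I$ has $z\ge0$;
- an exit leads to phase $0$, $-4$ or $4x+1$, and so has $z\ge-40-15$.

For these other targets, $\frac45(z+60)\ge4\ge\zeta_n(x)$. Together with the hypothesis, this shows that (4.3) is at least $\zeta_n(x)-60-\varepsilon_n$. Lemma 2.2 now gives (i).

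(ii) Choose a tight row whenever the action has one. At an active node at time $4n$, let $q$ use the selector $W_{s_n}$, or $W_0$ if $s_n=*$. At a passive node, let $q$ give $1/40$ to each $\hat I[4k]$. Telescoping with $\overline w$ shows that the expected total reward is $T\theta+O(1)$, less at most a constant times the expected number of steps that are not tight.

From an active node at time $4n$ with $s_n\ne*$, the next four steps are tight and end at an active node. From any point, an active node is reached within a bounded number of steps with probability bounded below. Indeed, the moves through $U[b]$ enter $\Delta$ and run cyclically through it, and from phase $-4$ the target $\hat I[8]$ leads to phase 4. So the expected waiting time for an active node is bounded by an absolute constant. Such a wait is needed only at the start and after each letter $*$. This proves (ii). ∎

We can now state the main result.

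**Theorem 4.1** The model above has 540 states, 18 actions and rational data, and it satisfies Assumption A. It has the following properties.

(i) Every $\pi\in\Pi$ has $v(\pi)\le[0,\theta e]$. Equality holds for $\pi_s$, where $s$ is the Sturmian word of Lemma 3.1.

(ii) For every eventually periodic $\pi\in\Pi$ there is a periodic $\pi'\in\Pi$ whose value is strictly greater at every initial state.

Consequently, average-optimal policies in $\Pi$ exist, but none is eventually periodic. Moreover, no policy is average-optimal in the class of periodic policies.

*Proof.* Assumption A holds by Lemma 4.1. The bound in (i) follows from (4.1) and Lemma 2.2. Equality follows from Lemmas 3.1 and 4.4.

For (ii), Lemmas 2.3, 4.1 and 4.3 give $v(\pi)=[\underline\eta e,\overline\eta e]$, where $\underline\eta\le0$, $\overline\eta\le\theta$, and at least one of these inequalities is strict. Let $(s_n,\zeta_n)$ be the solution of Lemma 3.1.

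Suppose that $\overline\eta<\theta$. Repeat the block $s_0,\dots,s_{k-1},*$ and the block $\zeta_0,\dots,\zeta_k$ periodically. Then (3.4) holds exactly, because no rule applies at the end of a block. By Lemma 4.4, the resulting periodic policy has left endpoint 0 and right endpoint $\theta-O(1/k)$.

Suppose that $\underline\eta<0$. Repeat $s_0,\dots,s_{k-1}$ and $\zeta_0,\dots,\zeta_{k-1}$ periodically. Then (3.4) can fail only at the end of a block, and by at most 5. The resulting periodic policy has right endpoint $\theta$ and left endpoint $-O(1/k)$.

In either case a sufficiently large $k$ gives the required policy $\pi'$. ∎

Adding 40 to all rewards makes them nonnegative, as required in [16]. The model is not scrambling, and we do not settle whether Assumption A and uniform scrambling together guarantee a periodic average-optimal policy. The following numerical example shows that they do not give the conclusion of Theorem 2.1.

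Let $S=\{1,2,3\}$ and $A=\{1,2\}$, with rewards $(1,1,0)'$ under both actions. The transition intervals for actions 1 and 2 are, respectively,
$$\begin{pmatrix}0&\frac12&\frac12\\[2pt] \frac12&0&\frac12\\[2pt] \frac14&[0,\frac14]&[\frac12,\frac34]\end{pmatrix},\qquad
\begin{pmatrix}0&\frac12&\frac12\\[2pt] [\frac14,\frac34]&0&[\frac14,\frac34]\\[2pt] [0,\frac14]&\frac14&[\frac12,\frac34]\end{pmatrix}.$$
Every matrix of the model is primitive, and all entries of its third column are at least $\frac14$. So the model is also uniformly scrambling.

Equation (2.1) is solved by $\underline v^*=\frac13$ and $\underline h=(\frac43,\frac43,0)'$, with $A_2=\{1\}$. Equation (2.2) is then solved by $\overline v^*=\frac12$ and $\overline h=(1,1,0)'$. Thus $v(f^*)=[\frac13e,\frac12e]$.

Let $\pi$ use action 1 at even times and action 2 at odd times. The vectors
$$z_{\rm even}=(\tfrac87,\tfrac43,0)',\qquad z_{\rm odd}=(\tfrac43,\tfrac{20}{21},0)'$$
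satisfy $\frac13e+z_t=\underline L(f_t)z_{t+1}$, so $\underline v(\pi)=\frac13e$. If every row gives the least possible mass to state 3, the distributions at even and odd times converge to $(29,21,38)/88$ and $(20,24,44)/88$. Hence $\overline v(\pi)\ge\frac{47}{88}e$, and $v(\pi)>v(f^*)$.

## References

[1] A. Abate, T. Badings, G. De Giacomo and F. Fabiano, Best-effort policies for robust Markov decision processes, arXiv:2508.07790.

[2] J. Bather, Optimal decision procedures for finite Markov chains. Part II: Communicating systems, *Adv. Appl. Probab.* 5 (1973), 521–540.

[3] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan and A. Durmus, On the existence of uniformly optimal policies for MDPs under epistemic uncertainty, arXiv:2612.31397.

[4] T. Bousch and J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, *J. Amer. Math. Soc.* 15 (2002), 77–111.

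[5] S. Bullett and P. Sentenac, Ordered orbits of the shift, square roots, and the devil's staircase, *Math. Proc. Cambridge Philos. Soc.* 115 (1994), 451–481.

[6] R. Givan, S. Leach and T. Dean, Bounded-parameter Markov decision processes, *Artificial Intelligence* 122 (2000), 71–109.

[7] J. Grand-Clément, M. Petrik and N. Vieille, Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality, arXiv:2312.03618.

[8] Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell, On periodic and aperiodic optimal strategies in solvency games, arXiv:2609.19438.

[9] B. Hajek, Extremal splittings of point processes, *Math. Oper. Res.* 10 (1985), 543–556.

[10] E. Hecke, Über analytische Funktionen und die Verteilung von Zahlen mod. eins, *Abh. Math. Sem. Univ. Hamburg* 1 (1922), 54–76.

[11] M. Hosaka, M. Horiguchi and M. Kurano, Controlled Markov set-chains under average criteria, *Appl. Math. Comput.* 120 (2001), 195–209.

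[12] M. Hosaka and M. Kurano, A span seminorm approach to controlled Markov set-chains, Chiba University repository, item 900024419.

[13] M. Kurano, J. Song, M. Hosaka and Y. Huang, Controlled Markov set-chains with discounting, *J. Appl. Probab.* 35 (1998), 293–302.

[14] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[15] D. Scheftelowitsch, P. Buchholz, V. Hashemi and H. Hermanns, Multi-objective approaches to Markov decision processes with uncertain transition parameters, arXiv:1710.08986.

[16] J. Song, M. Hosaka and M. Kurano, Controlled Markov set-chains under average criteria, *RIMS Kôkyûroku* 1043 (1998).

[17] A. Tewari and P. L. Bartlett, Bounded parameter Markov decision processes with average reward criterion, *Proc. COLT 2007*, 263–277.
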